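# PAC Learning from the Crowd without Support Instances: Tight Bounds on Exposure and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Zeng showed that threshold functions can be PAC learned from a noisy crowd with logarithmically many labels and, on average, a constant number of pairwise comparisons per instance. We determine how far this average can be turned into a worst-case guarantee. Suppose each of $n$ sampled instances may appear in at most $\Delta$ comparisons, submitted in $R$ rounds. For VC dimension $d$, error $\epsilon$ and constant noise, the capacity needed to learn with few labels is $n\Delta=\tilde\Theta(d/\epsilon^{1+1/R})$ in the worst case. For halfspaces the tight exponent is $1+1/(\phi_R-1)$, where $\phi_R=2,3,5,8,\dots$ are the Fibonacci numbers. With unlimited rounds the answer is $\Theta(\frac d\epsilon\log\frac1\epsilon)$, and one comparison per instance suffices. The upper bounds are information-theoretic.

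## 1 Introduction

Crowd workers often find it easier to compare two instances than to label one. Building on Awasthi et al. [ABHM17], Shen and Zeng [SZ22] showed that noisy comparisons can replace almost all labels in PAC learning. Their algorithm has constant *overhead*: the number of comparisons is proportional to the standard PAC sample size.

Overhead is an average, and their algorithm is far from uniform. Its filtering step selects two *support instances* near the decision boundary and compares the whole sample against them. One instance is therefore shown to $\Omega(d/\epsilon)$ workers. This is not possible when the instance is a food sample, a patient or a confidential record.

We call the largest number of comparisons involving a single instance the *exposure* of the learner, and ask how small it can be. The answer depends on how often the learner can return to the crowd.

### 1.1 Main results

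Let $n$ be the sample size, $\Delta$ the exposure, and $R$ the number of batches of comparisons. Label queries may be fully adaptive, but there should be few of them. Define $\phi_{-1}=\phi_0=1$ and $\phi_R=\phi_{R-1}+\phi_{R-2}$. In the informal statements the noise level is constant.

**Theorem 1 (informal).** *For every fixed $R$, the value of $n\Delta$ that is necessary and sufficient for learning with few labels is $\tilde\Theta(d/\epsilon^{1+1/R})$ for the hardest classes of VC dimension $d$. For halfspaces in dimension $d\ge\log_2^2(1/\epsilon)$ it is $\tilde\Theta(d/\epsilon^{1+1/(\phi_R-1)})$.*

| Exponent of $1/\epsilon$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ |
|---|---|---|---|---|---|
| General threshold functions | 2 | 3/2 | 4/3 | 5/4 | 6/5 |
| Halfspaces | 2 | 3/2 | 5/4 | 8/7 | 13/12 |

Thus, on a sample of the standard size, any constant number of rounds forces some instance to be shown polynomially often, even if every worker is perfect. With enough rounds the obstacle disappears.

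**Theorem 2 (informal).** *With unlimited rounds, every class can be learned from $O(\frac d\epsilon\log\frac1\epsilon)$ instances, each appearing in at most one comparison, and $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ labels. This value of $n\Delta$ is optimal up to a constant.*

### 1.2 Overview of techniques

**1) Hiding the positive instances in nested sets.** The lower bounds use a random chain $L_1\supseteq L_2\supseteq\cdots$ of sets with ever higher scores. The members of $L_r$ cannot be told apart by comparing them with outsiders, and limited exposure prevents a few known members from serving as support instances. The learner therefore descends one level per round. For halfspaces the chain has a short description, so a single comparison between $L_{r+1}$ and $L_r$ could give much of it away. Avoiding such comparisons constrains three consecutive set sizes, which produces the Fibonacci recurrence.

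**2) Ranking by a vote of the hypotheses.** The true ranking may be too complex to learn. We let each hypothesis vote only on pairs that it labels differently. The weighted vote is automatically transitive, and it rarely puts a positive instance below a negative one. No query needs to be repeated.

**3) Following the instances that move.** When the ranking itself is learnable, few instances move far between two successive estimates. Recursing only on these instances meets the Fibonacci lower bound.

## 2 Related Works

**Learning from the crowd.** The model and the notion of overhead are from [ABHM17], which also limits the number of tasks per *worker*. Comparisons were added in [SZ22] and extended to mostly adversarial crowds in [ZS23]. These works do not limit the use of an individual instance.

**Learning with comparisons.** Xu et al. [XZS+17] sort a sample and then search for the threshold. Kane et al. [KLMZ17] prove an $\Omega(1/\epsilon)$ query lower bound for halfspaces. We borrow their device of rescaling points by rapidly growing weights. We know of no earlier PAC bounds in terms of exposure. A factor $\log(1/\epsilon)$ is known to be necessary for passive learning from noisy labels [RR11], and our bound for unlimited rounds uses a similar information argument.

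**Selection and online ranking.** Exposure is called *fragile complexity* in noiseless sorting and selection [AFH+19]. Round trade-offs for selection go back to Valiant [Val75], and [BMW16] treats approximate and noisy versions. Our nested sets are in the spirit of those lower bounds, although those problems involve no hypothesis class. Our voting rule is the specialist update of Freund et al. [FSSW97]. Combining ranking experts and rounding the result to an order appears in [CSS99].

## 3 Preliminaries

Let $\mathcal F$ be a class of real functions on $\mathcal X$, and let $\mathcal H=\{\operatorname{sign}f:f\in\mathcal F\}$ have VC dimension at most $d$. For *halfspaces*, $\mathcal F$ consists of the linear functions on $\mathbb R^d$. The target is $h^*=\operatorname{sign}f^*$.

The learner receives a *pool* of $n$ numbered *items*, drawn independently from an unknown distribution $\mathcal D_X$. Repeated draws of a point are distinct items. The *true order* sorts items by $f^*$ and breaks ties by number. For every target and distribution, the learner must output a classifier of error at most $\epsilon$ with probability at least $0.9$.

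**Crowd model.** As in [SZ22], each query goes to an independently drawn worker. The worker is perfect with probability at least $\frac12+\alpha$ for labels and $\frac12+\beta$ for comparisons, and is otherwise arbitrary.

**Exposure and rounds.** A learner has exposure $\Delta$ if each item appears in at most $\Delta$ comparison queries. Its *capacity* is $T=n\Delta$. It uses $R$ *rounds* if it submits its comparisons in $R$ batches. It may request up to $m_L$ labels adaptively before, between and after the batches. We call it *frugal* if $m_L\le d\log^\kappa(1/\epsilon)$.

Throughout, $R$ and $\kappa$ are arbitrary constants and $\epsilon$ is sufficiently small in terms of them. The notation $\tilde\Omega$ hides powers of $\log(1/\epsilon)$, and $\tilde O$ hides powers of $\log(d/(\beta\epsilon))$. We write $m_\epsilon=\Theta(\frac d\epsilon\log\frac1\epsilon)$ for the standard sample size in Lemma 12.

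### 3.1 A natural approach and its limitation

One can avoid support instances by sorting the pool with a network of depth $O(\log n)$ [AKS83] and repeating each comparison $O(\beta^{-2}\log n)$ times. This takes $O(\log n)$ rounds and has exposure $O(\beta^{-2}\log^2n)$. Both grow with the sample size, because the method locates each item from the comparisons made on that item. Our algorithms use the hypothesis class to rank items that have never been compared.

## 4 Main Results and Algorithms

**Theorem 3 (Lower bounds).** *The following hold for frugal learners, even if all labels are correct.*

(a) *Let $d\ge5000$, and let $\mathcal F$ consist of the functions on $\mathbb N$ that are positive at no more than $d$ points. With $R$ rounds and a perfect crowd, $T=\tilde\Omega(d/\epsilon^{1+1/R})$.*

(b) *For halfspaces with $d\ge\log_2^2(1/\epsilon)$, $R$ rounds and a perfect crowd, $T=\tilde\Omega(d/\epsilon^{1+1/(\phi_R-1)})$.*

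(c) *For halfspaces with $d\ge3$, any number of rounds and $\beta\le\frac14$, $T=\Omega(\frac d{\beta^2\epsilon}\log\frac1\epsilon)$.*

**Theorem 4 (Upper bounds).** *In each of the following cases there is a learner for all $n\ge m_\epsilon$ and $\Delta\ge1$ with $n\Delta\ge T_0$.*

(a) *Any $\mathcal F$, with $R$ rounds and $T_0=\tilde O(\beta^{-2}d/\epsilon^{1+1/R})$.*

(b) *Any $\mathcal F$ whose comparison functions $\mathbf 1[f(x)>f(x')]$ also have VC dimension at most $d$, such as halfspaces, with $R$ rounds and $T_0=\tilde O(\beta^{-2}d/\epsilon^{1+1/(\phi_R-1)})$.*

(c) *Any $\mathcal F$, with unlimited rounds and $T_0=O(\frac d{\beta^2\epsilon}\log\frac1{\beta\epsilon})$.*

*The label complexity is $O(\alpha^{-2}\log\frac1\epsilon\log\log\frac1\epsilon)$ in (a) and (c), and $O(\alpha^{-2}\log^R\frac1\epsilon\log\log\frac1\epsilon)$ in (b).*

**Remark 5 (Worst-case overhead).** For constant $\beta$, Theorem 4(c) with $\Delta=1$ replaces the constant average overhead of [SZ22] by one comparison per instance. It also removes $d$ from the label complexity.

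**Remark 6 (Running time).** Our algorithms enumerate hypotheses and are not efficient. For Theorem 4(c) this is unavoidable in general if learning parities with noise is hard. Take $\pm1$-valued parities, constant $\epsilon$ and $\alpha$, $\beta=\frac14$ and $\Delta=1$. Given examples with label noise $0.1$, answer each comparison using the two noisy labels. The answers are independent and correct with probability at least $0.81$. The constantly many label answers can be guessed, so an efficient learner would learn noisy parities with constant probability.

Theorem 3 is proved in Appendix A. We now describe the algorithms, whose analysis is in Appendices B and C. We may assume $\beta\le\frac14$, since $\beta$ is only a lower bound on reliability.

### 4.1 Building blocks

Replace each item by $\Delta$ consecutively numbered *tickets*. A comparison consumes two tickets. If they belong to the same item, the learner supplies the answer itself. The tickets not yet consumed are the *survivors*.

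Think of the pairs as being drawn one at a time. A procedure is *gentle* if, along every execution and for every ticket, the conditional probabilities that the next pair contains that ticket sum to at most $1/8$. It suffices to label the survivors of a gentle procedure approximately.

**Lemma 7.** *Let $n\ge m_\epsilon$ and $\epsilon T\ge40(d\ln(eT/d)+5)$. Suppose a gentle procedure guesses a label for every survivor, and $\hat h\in\mathcal H$ disagrees with the fewest guesses. Outside an event of probability $0.02$, if at most $\epsilon T/16$ guesses are wrong then $\hat h$ has error at most $\epsilon$.*

All three algorithms end by returning this $\hat h$.

**Vote.** An *expert* orders some pairs of tickets and abstains on the others. We use two families $\mathcal V$.

- The *label experts* are the labelings of the pool by $\mathcal H$. Each puts its positives above its negatives and otherwise abstains.
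- The *order experts* are the linear orders induced by $\mathcal F$.

Let $v^*$ be the expert given by the target. An *inversion* is a pair that $v^*$ orders and that is oriented the other way.

Start with uniform weights. The *vote* orients each pair by weighted majority, breaking ties by ticket number. After an answer, multiply the weights of the agreeing experts by $\frac12+\beta$ and those of the disagreeing experts by $\frac12-\beta$. Then rescale these two groups by a common factor to restore their combined weight.

For label experts, let $p(x)$ be the total weight of the experts labeling $x$ positive. The margin of the vote on $(x,x')$ is $p(x)-p(x')$, so the vote is a linear order.

**Lemma 8.** *For any adaptively chosen sequence of pairs, the expected number of steps at which the vote inverts the queried pair is at most $M:=\max\{1,\ln|\mathcal V|\}/(2\beta^2)$.*

**Rank$(B)$.** Draw $m=\lfloor|B|/(64R)\rfloor$ disjoint uniformly random pairs from $B$ and submit them together. Run Vote on them in the order drawn, starting from uniform weights. Take the vote just before a uniformly random step $\tau\in[m]$, restricted to the tickets not used before that step. Return the linear order that differs from it on the fewest pairs. If $m=0$, return any order.

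Several calls may share a round. They draw their pairs one call after another, each omitting the tickets already drawn.

**Lemma 9.** *Suppose there are at most $Y$ calls to Rank, and $K\ge5120RMY$. With probability at least $0.975$, every call on a set $B$ returns an order with at most $K|B|$ inversions among the survivors of $B$. If each ticket belongs to at most $2R$ calls, the procedure is gentle.*

**Cut$(U,b)$.** Split the ordered set $U$, from the bottom, into $J=\lfloor|U|/b\rfloor$ blocks of size $b$ and a remainder. A *test* of a block returns a label held by at least a third of its tickets. Regard imaginary blocks $0$ and $J+1$ as negative and positive. By binary search, find a block that tests negative and whose successor tests positive, and cut $U$ just above the former.

The $i$-th ticket on either side of the cut is at *distance* $i$. To *guess by side* is to guess negative below the cut and positive above it.

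**Lemma 10.** *Any $Z\ge2$ tests can be implemented with $O(\alpha^{-2}Z\log Z)$ labels so that all succeed with probability at least $0.99$. In that case, if $U$ has at most $I$ inversions, then at most $3I/b$ tickets at distance greater than $b$ are on the wrong side.*

### 4.2 General classes

**Algorithm 1** uses label experts. Let $\zeta=(32/\epsilon)^{1/R}$, and let $U_0$ contain all tickets. For $r=1,\dots,R$:

1. Order the survivors of $U_{r-1}$ by Rank$(U_{r-1})$.
2. Apply Cut with $b_r=\lfloor T\zeta^{-r}/2\rfloor$.
3. Let $U_r$ contain the tickets within distance $b_r$, and guess the others by side.

Finally, guess arbitrarily on $U_R$.

### 4.3 Classes with learnable comparisons

**Algorithm 2** uses order experts. Let
$$\Gamma=\big(\epsilon^{-1}\log^R(1/\epsilon)\big)^{\phi_R/(\phi_R-1)},\qquad K=T/\Gamma .$$
A *piece* $(U,z)$ is an ordered set of survivors together with the size $z$ of the set whose ranking produced it. Round 1 ranks all tickets and gives one piece, with $z=T$. In each later round, do the following for every nonempty piece.

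1. Apply Cut with $b=\lceil5\sqrt{Kz}\rceil$. The *core* consists of the tickets within distance $2b$. For $j\ge0$, the *shell* $S_j$ consists of the tickets below the cut at distance in $(2^jb,2^{j+1}b]$.
2. Rank the core. Its survivors form a child piece, with $z'$ the size of the core.
3. For each nonempty $S_j$ with $j\ge1$, rank $S_{j-1}\cup S_j$. Guess negative for a survivor of $S_j$ if the new order puts at least $|S_{j-1}|/4$ survivors of $S_{j-1}$ above it. The other survivors of $S_j$ form a child piece, with the new order and $z'=|S_{j-1}\cup S_j|$.
4. Treat the side above the cut symmetrically.

After round $R$, apply Cut to every piece as in step 1 and guess by side.

### 4.4 Unlimited rounds

**Algorithm 3** runs a single Vote with label experts. Let $b=\lfloor\epsilon T/64\rfloor$ and $m=\lfloor T/40\rfloor$.

At each step, sort the survivors by the current vote and form $J$ blocks of size $b$, as in Cut. Choose $j\in[J-1]$ uniformly, and compare a random ticket of block $j$ with a random ticket of block $j+1$. Stop just before a uniformly random step $\tau\in[m]$, apply Cut with block size $b$, and guess by side.

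## 5 Conclusion

Support instances are unnecessary when the learner is fully adaptive. With a constant number of rounds, avoiding them has a polynomial price, whose exponent we determined for general classes and for halfspaces. Our lower bounds concern the capacity $n\Delta$. It remains open how many comparisons are needed at exposure one when the pool is much larger, and what the exponents are for halfspaces in fixed dimension.

## Appendix A. Proof of Theorem 3

In each part, $\mathcal D_X$ is uniform on a finite set, and the target is random and independent of the pool. Let $c(x)$ be $\Delta$ times the number of items at the point $x$. Then $x$ appears in at most $c(x)$ comparisons, and $\sum_xc(x)=T$. Comparisons between items at the same point have known answers and are ignored.

We stop the learner whenever it is about to exceed a budget. The budgets then hold even on answers that come from no valid target. All upper estimates on the learner's progress are conditional on the pool and on its random bits.

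### A.1 Part (a)

Put
$$\gamma=\frac{80\epsilon(m_L+2d)}d,\qquad\rho=\gamma^{1/R},\qquad N=\Big\lfloor\frac d{10\epsilon}\Big\rfloor,\qquad p=\frac d{2N}.$$
Then $p\le10\epsilon\le\gamma\le1$. Give each $x\in[N]$ an independent level in $\{0,\dots,R+1\}$, with
$$\Pr[\operatorname{lev}(x)\ge r]=\rho^r\quad(0\le r\le R),\qquad\Pr[\operatorname{lev}(x)=R+1]=p.$$
Let $f^*(x)=\operatorname{lev}(x)-R-1+x/(2N)$ on $[N]$, and $f^*=-1$ elsewhere. Higher levels win comparisons, and the positive points are those of level $R+1$.

A *probe* is a label query. If the output is positive on at most $2d$ points of $[N]$, we also probe those points at the end. By Chebyshev's inequality, the number of positives lies in $[0.4d,d]$ with probability at least $0.99$. In that case the target is valid, and a successful learner errs on at most $d/10$ points. So the expected number of probed positives is at least $0.89\cdot0.3d\ge d/4$.

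To bound this number from above, we reveal the levels gradually. Initially every point is *hidden*. After round $r$, all that is known about a hidden point is that its level is at least $r$, and the levels of all other points are known exactly. To *open* a hidden point is to reveal its level. A probe opens its point if it is hidden. In round $r$ we proceed as follows.

1. Reveal which hidden points have level exactly $r-1$. These cease to be hidden.
2. Open every hidden point that is compared in this round with another point of level at least $r$.

This information determines all the answers. Each decision to reveal depends only on what has already been revealed. Hence the hidden levels remain independent, with their original laws conditioned on the current lower bound. Every probed positive has been opened.

A probe opens a positive with conditional probability at most $p/\rho^R$. In expectation, probes therefore open at most $(m_L+2d)p/\gamma\le d/8$ positives.

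Now condition on the information before round $r$. If a hidden point $x$ is compared with $x'\ne x$, independence gives
$$\Pr[x\text{ is positive},\ \operatorname{lev}(x')\ge r]=p\rho^{1-r}\Pr[\operatorname{lev}(x')\ge r].$$
Sum over these ordered pairs and take expectations. The expected number of positives opened in round $r$ is at most
$$p\rho^{1-r}\;\mathbb E\sum_{x'}c(x')\mathbf 1[\operatorname{lev}(x')\ge r]=p\rho T.$$
Thus $Rp\rho T\ge d/8$, and
$$T\ge\frac d{80R\epsilon}\left(\frac d{80\epsilon(m_L+2d)}\right)^{1/R}.$$
For a frugal learner this is $\tilde\Omega(d/\epsilon^{1+1/R})$. ∎

### A.2 Groups

Parts (b) and (c) use $G$ independent *groups* of $N\le1/(10\epsilon)$ points, each with one uniformly random positive point. Number all the points by $i(x)\in[GN]$, and set
$$s=\frac T{GN},\qquad\ell=\frac{m_L}G+1.$$

Label queries are again probes. If the output is positive at exactly one point of a group, we probe that point at the end. There are at most $\ell G$ probes. A group is *hit* if its positive point is probed. A successful learner errs on at most $G/10$ points, so
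$$\frac1G\sum_g\Pr[g\text{ is hit}]\ge0.81.\tag{A.1}$$

### A.3 Part (b)

**Parameters.** Let $k=\lfloor\log_2\frac1{10\epsilon}\rfloor$, $N=2^k$, $G=\lfloor d/(k+1)^2\rfloor\ge1$ and $\Pi=10Rk^R$. Let $S$ and $\lambda$ be the least powers of two with
$$S\ge\max\{1,1200R\Pi s\},\qquad\lambda\ge100\Pi\ell.$$
We show that
$$(S\lambda)^{\phi_R-1}>N.\tag{A.2}$$
Both $\lambda$ and $\Pi$ are polylogarithmic in $1/\epsilon$. So (A.2) gives $s=\tilde\Omega(N^{1/(\phi_R-1)})$, and part (b) follows from $T=sGN$.

Suppose (A.2) fails. Set $\mu_{R+1}=1$, $\mu_R=\lambda$ and $\mu_{r-1}=S\mu_r\mu_{r+1}$. By induction,
$$\mu_0=S^{\phi_R-1}\lambda^{\phi_{R-1}}\le(S\lambda)^{\phi_R-1}\le N.$$
Increase $\mu_0$ to $N$. Then each $A_r=\mu_{r-1}/\mu_r$ is an integer, and
$$\mu_r\mu_{r+1}/\mu_{r-1}\le1/S\qquad(1\le r\le R).\tag{A.3}$$

**The nested sets.** Each group is a copy of $\{0,1\}^k$. In each group choose $u^*\in\{0,1\}^k$ and $a_r\in\{0,\dots,A_r-1\}^k$, for $r\le R$, uniformly and independently. Define
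$$L_0=\{0,1\}^k,\qquad L_r=\{u\in L_{r-1}:a_r\cdot u=a_r\cdot u^*\},\qquad L_{R+1}=\{u^*\}.$$
The *level* of $u$ is the largest $r$ with $u\in L_r$.

For a fixed nonzero vector $y$, we have $\Pr[a_r\cdot y=0]\le A_r^{-1}$. For linearly independent $y,y'$, both products vanish with probability at most $A_r^{-2}$. To see this, fix all coordinates of $a_r$ except two on which $y,y'$ have a nonzero minor.

In particular, a fixed point lies in $L_r$ with probability at most $1/N+\mu_r/N\le2\mu_r/N$. Let $c_r$ be the sum of $c(x)$ over the points of level at least $r$ in all groups. Then
$$\mathbb E\,c_r\le2\mu_rsG\qquad(0\le r\le R).\tag{A.4}$$

Call a group *regular* if $|L_r|\ge\mu_r/\Pi$ for all $r\le R$. The values $a_1\cdot u,\dots,a_r\cdot u$ split the cube into at most $k^rN/\mu_r$ classes, and $L_r$ is the class of the uniform point $u^*$. Hence $\Pr[|L_r|<\mu_r/\Pi]\le k^r/\Pi$, and a group is irregular with probability at most $0.1$.

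**Realization by a halfspace.** Let $q_r(u)=(a_r\cdot(u-u^*))^2$ for $r\le R$, and let $q_{R+1}(u)=\|u-u^*\|^2$. These take integer values in $[0,Q]$, where $Q=k^2N^2$. Put $\Lambda=(8Q)^{GN}$. For the point $x$ at position $u$ of its group, define
$$f^*(x)=(8Q)^{i(x)}\Big(\frac12-\sum_{r=1}^{R+1}\Lambda^{R+1-r}q_r(u)\Big).$$

Embed $x$ as $(8Q)^{i(x)}(1,u)\otimes(1,u)$, in $(k+1)^2$ coordinates reserved for its group. The embedding does not depend on the target, and $f^*$ is linear in it.

Only $u^*$ is positive. A point of level $l\le R$ satisfies
$$\frac12\le\frac{-f^*(x)}{(8Q)^{i(x)+GN(R-l)}}\le2Q.$$
So higher levels win, and every comparison is a fixed function of the two points and their levels.

**A simulated run.** Fix a group $g$. In the simulated run, labels in $g$ are answered negatively, and comparisons in round $r$ are answered with the levels in $g$ capped at $r$. Call a query *critical* if it is one of the following:

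- a probe of the positive point of $g$;
- a comparison in round $r$ between a point in the set $L_{r+1}$ of $g$ and another point of level at least $r$.

Other queries have the same answer in both runs. So the real and simulated runs issue the same queries up to and including the first critical one.

Let $\mathcal I_r$ consist of all data of the other groups, together with $a_j$ and $a_j\cdot u^*$ for $j\le r$ in group $g$. Given $\mathcal I_r$, the point $u^*$ is uniform on $L_r$, and the later vectors $a_j$ are independent and uniform. The simulated run up to the submission of round $r$ is determined by $\mathcal I_{r-1}$. The whole simulated run is determined by $\mathcal I_R$.

Put $\eta_r=2\Pi\mu_{r+1}/\mu_{r-1}$. Suppose $|L_{r-1}|\ge\mu_{r-1}/\Pi$, and let $u\ne u'$ lie in $L_{r-1}$. Then
$$\Pr[u\in L_{r+1}\mid\mathcal I_{r-1}]\le\frac1{|L_{r-1}|}+\frac{\mu_{r+1}}{\mu_{r-1}}\le\eta_r,$$
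$$\Pr[u\in L_{r+1},\,u'\in L_r\mid\mathcal I_{r-1}]\le\frac2{|L_{r-1}|A_r}+\frac{\mu_{r+1}}{\mu_{r-1}A_r}\le\frac{2\eta_r}{A_r}.$$
In each line, the first term covers the case that $u^*$ is one of the named points. The second term covers the remaining case, which is impossible for $r=R$. The second line uses that three distinct vertices of the cube are never collinear, so $u-u^*$ and $u'-u^*$ are linearly independent.

**Charging.** Charge the following amounts to $g$:

- $\eta_r$ for a comparison in round $r$ between a point of $g$ and a point of level at least $r$ in another group;
- $4\eta_r/A_r$ for a comparison in round $r$ inside the set $L_{r-1}$ of $g$;
- $\Pi/\mu_R$ for a probe in $g$.

Uncharged queries cannot be critical. Consider a simulated query, and condition on $\mathcal I_{r-1}$ if it is a comparison in round $r$, or on $\mathcal I_R$ if it is a probe. This determines its charge and the cumulative charge up to and including it. It also determines whether the relevant set, $L_{r-1}$ or $L_R$, has the size required for regularity. If it does, the query is critical with conditional probability at most its charge.

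Sum over the simulated queries whose cumulative charge is at most $0.1$. The probability that $g$ is regular and one of them is critical is at most $0.1$.

Let $C_g$ be the total charge to $g$ in the *real* run. If $g$ is hit, the real run has a first critical query. That query also occurs in the simulated run, with cumulative charge at most $C_g$. By Markov's inequality,
$$\Pr[g\text{ is hit}]\le0.1+0.1+10\,\mathbb E\,C_g.$$

Each charge of the first kind uses one appearance of a point of level at least $r$. Each charge of the second kind uses two appearances of points of level at least $r-1$. Therefore
$$\sum_gC_g\le\sum_{r=1}^R\Big(\eta_rc_r+\frac{2\eta_r}{A_r}c_{r-1}\Big)+\frac{\Pi\ell G}\lambda.$$
By (A.3) and (A.4),
$$\frac1G\sum_g\mathbb E\,C_g\le\sum_{r=1}^R6s\eta_r\mu_r+0.01\le\frac{12R\Pi s}S+0.01\le0.02.$$
The average probability of a hit is thus at most $0.4$, contradicting (A.1). ∎

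### A.4 Part (c)

Take $G=\lfloor d/3\rfloor$ and $N=\lfloor1/(10\epsilon)\rfloor$. Following [KLMZ17], embed the $j$-th point $x$ of a group as $(4N^2)^{i(x)}(1,j,j^2)$, in three coordinates reserved for the group. Let
$$f^*(x)=(4N^2)^{i(x)}\big(\tfrac12-(j-j^*)^2\big),$$
where $j^*$ is the positive position in that group. Each comparison depends only on the two points and their labels. Let a $\frac12-\beta$ fraction of the workers always lie on comparisons.

Fix a group $g$ and the targets of the other groups. Consider the run in which all labels in $g$ are answered negatively. Let $P_j$ be the law of its transcript when $j^*=j$. Let $P_0$ be the law when the comparisons also treat all of $g$ as negative. Only comparisons involving the $j$-th point $x_j$ can differ, so the chain rule gives
$$\mathrm{KL}(P_j\|P_0)\le c(x_j)\cdot2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2c(x_j).$$

This run agrees with the real one until $g$ is hit. Apply Lemma 13 to the list of its first $\lambda=\lceil10\ell\rceil$ probes in $g$, and average over $g$. In the real run, at most a tenth of the groups receive more than $\lambda$ probes. Hence (A.1) gives
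$$0.71\le\frac{16\beta^2s+\ln2}{\ln(N/\lambda)}.$$
Since $\lambda$ is polylogarithmic, $s=\Omega(\beta^{-2}\log\frac1\epsilon)$. The claim follows from $T=sGN$. ∎

## Appendix B. Analysis of the Building Blocks

**Proof of Lemma 7.** Fix a set $E$ of tickets, and let $X_i\in\{0,1,2\}$ count its members in the $i$-th pair. We have $2^{X_i/2}\le1+X_i/2$, and the conditional means of the $X_i$ sum to at most $|E|/8$. Hence $\mathbb E\,2^{\sum_iX_i/2}\le e^{|E|/16}$. The probability that at least half of $E$ is consumed is therefore at most
$$e^{|E|/16}\,2^{-|E|/4}\le e^{-|E|/10}.$$

Apply this to the error set of every labeling that errs on more than $\epsilon T/4$ tickets. By Lemma 11 and a union bound, except with probability $e^{-5}$, each such labeling errs on more than $\epsilon T/8$ survivors.

If at most $\epsilon T/16$ guesses are wrong, the triangle inequality shows that $\hat h$ errs on at most $\epsilon T/8$ survivors. It then errs on at most $\epsilon n/4$ items, and Lemma 12 applies. ∎

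**Proof of Lemma 8.** The total weight stays equal to one, so the logarithm of the weight of $v^*$ has a net increase of at most $\ln|\mathcal V|$. It does not change when $v^*$ abstains.

Otherwise, let $q$ be the fraction of the non-abstaining weight that agrees with $v^*$. Put $\pi=\frac12+\beta$ and $\hat\pi=\frac12+\beta(2q-1)\le\pi$. The logarithm changes by $\ln(\pi/\hat\pi)\ge0$ on a correct answer, and by $\ln\frac{1-\pi}{1-\hat\pi}\le0$ on a wrong one.

The answer is correct with probability at least $\pi$. The expected change is therefore at least the divergence between the Bernoulli laws with means $\pi$ and $\hat\pi$. By Pinsker's inequality this is at least $2(\pi-\hat\pi)^2$. If the vote inverts the pair, then $q\le\frac12$ and the expected change is at least $2\beta^2$. Summing over the steps proves the lemma. ∎

**Proof of Lemma 9.** Consider one call, conditional on everything drawn earlier, and suppose $m\ge1$. Let $I_i$ count the inversions of the vote before step $i$, among the tickets unused before that step. Given the earlier pairs and their answers, the $i$-th pair is uniform among these tickets. It is thus inverted with probability at least $2I_i/|B|^2$. By Lemma 8 and $m\ge|B|/(128R)$,
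$$\mathbb E\,I_\tau\le\frac{M|B|^2}{2m}\le64RM|B|.$$

For label experts the vote is already a linear order. For order experts the true order differs from the vote on $I_\tau$ pairs, so the nearest linear order has at most $2I_\tau$ inversions. In both cases the expected number of inversions is at most $128RM|B|$, a bound that is trivial when $m=0$. Markov's inequality and a union bound give the first claim.

Each draw contains a given ticket with probability at most $4/|B|$. One call therefore contributes at most $1/(16R)$ to the sum in the definition of gentleness. ∎

**Proof of Lemma 10.** In one trial, choose a uniform ticket from the block and take the majority of $O(\alpha^{-2})$ labels for it, so that the result is correct with probability at least $0.9$. If more than two thirds of the block has label $y$, the trial returns $y$ with probability at least $0.6$. The majority of $O(\log Z)$ trials is therefore a valid test except with probability $1/(100Z)$.

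A positive ticket below the cut at distance greater than $b$ forms an inversion with each negative in the block just below the cut. There are at least $b/3$ such negatives. The upper side is symmetric, and no pair is counted twice. ∎

## Appendix C. Proof of Theorem 4

By Lemma 11, $M=O(\beta^{-2}d\log(eT/d))$ for label experts. For order experts in part (b), $M=O(\beta^{-2}d\log T)$, since an order is determined by the comparisons on at most $T^2$ pairs.

In each part, a sufficiently large $T_0$ of the stated order also meets the requirement of Lemma 7. It suffices to show that the algorithm is gentle and that, except with probability $0.05$, it makes at most $\epsilon T/16$ wrong guesses.

### C.1 Analysis of Algorithm 1

There are $R$ calls to Rank, so the algorithm is gentle. Take $K=5120R^2M$, and assume the events of Lemmas 9 and 10.

We have $|U_r|\le T\zeta^{-r}$ and $b_r\ge T\zeta^{-r}/4$. Round $r$ makes at most $3K|U_{r-1}|/b_r\le12K\zeta$ wrong guesses. Also $|U_R|\le\epsilon T/32$. The total is at most $\epsilon T/16$ once $T\ge384RK\zeta/\epsilon$, which holds for $T\ge T_0$.

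Each Cut uses $O(\log\zeta)$ tests, so there are $O(\log\frac1\epsilon)$ tests in all. ∎

### C.2 Analysis of Algorithm 2

Every piece has $|U|\le z\le T$, so $|U|/b\le\sqrt\Gamma$. It therefore has at most $W=1+\log_2\Gamma=O(\log\frac1\epsilon)$ children. There are at most $Y=RW^{R-1}$ calls to Rank, and $O(YW)=O(\log^R\frac1\epsilon)$ tests.

The pieces of a round are disjoint, and a ticket belongs to at most two calls per round. So the algorithm is gentle. For $T\ge T_0$ we have $K=T/\Gamma\ge5120RMY$. Assume the events of Lemmas 9 and 10. Then every piece $(U,z)$ has at most $Kz$ inversions.

**One refinement.** Every child $(U',z')$ of $(U,z)$ has $z'\le|U|$. We claim that also
$$|U'|\,z'\le576Kz.\tag{C.1}$$
For the core, this follows from $|U'|\le z'\le4b\le24\sqrt{Kz}$.

For a nonempty shell $S_j$ with $j\ge1$, put $t=|S_{j-1}|=2^{j-1}b$, so that $z'\le3t$. By Lemma 10, $S_{j-1}$ contains at most $3Kz/b\le b/8\le t/8$ positives. The two calls that involve $S_{j-1}$ have total size at most $7t$ and consume at most $7t/32$ tickets. So at least $t/2$ of its tickets survive.

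A positive ticket of $S_j$ that is guessed negative lies, in the new order, below at least $t/8$ negatives. The shell therefore causes at most $8Kz'/t\le24K$ wrong guesses.

A ticket of $U'$ lies above at least $t/4$ survivors of $S_{j-1}$ in the new order, and below all of them in the old order. Each such pair is an inversion of one of the two orders. Hence
$$|U'|\le\frac{4K(z+z')}t\le\frac{24Kz}{z'},$$
which proves (C.1).

**The recurrence.** Consider a final piece and its ancestors $(U_1,z_1),\dots,(U_R,z_R)$, where $z_1=T$. Let $w$ count the wrong guesses in the final piece. Then $w\le|U_R|$, and Lemma 10 gives $w\le2b+b/8\le24\sqrt{Kz_R}$.

Put $z_{R+1}=z_{R+2}=w$ and $y_r=z_r/(576K)$. These bounds and (C.1) give
$$y_r\ge y_{r+1}\,y_{r+2}\qquad(1\le r\le R).$$
It follows that $y_1\ge y_{R+1}^{\phi_R}$, and so $w\le576K\Gamma^{1/\phi_R}$.

Summing over all shells and final pieces, the number of wrong guesses is at most
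$$600YK\Gamma^{1/\phi_R}=\frac{600Y}{\log^R(1/\epsilon)}\,\epsilon T.$$
Since $Y=O(\log^{R-1}\frac1\epsilon)$, this is at most $\epsilon T/16$ for small $\epsilon$. ∎

### C.3 Analysis of Algorithm 3

At every step, $(J-1)b\ge0.95T-2b\ge0.9T$. A given ticket is drawn with probability at most $2/(0.9T)$ per step, so the algorithm is gentle.

Let $a_j$ be the fraction of positives in block $j$, and put
$$\Psi=\sum_{j<J}a_j(1-a_{j+1}).$$
The vote inverts the queried pair with probability $\Psi/(J-1)\ge b\Psi/T$. Apply Lemma 8 to all $m$ steps. At the random step $\tau$,
$$\mathbb E\,\Psi\le\frac{MT}{bm}\le\frac{80M}b\le\frac1{250},$$
where the last inequality holds for $T\ge T_0$. So, except with probability $0.05$, we have $\Psi\le0.1$ and all $O(\log\frac1\epsilon)$ tests succeed.

Suppose the cut lies just above block $k$. Whenever $a_j\ge\frac13$ and $j<J$,
$$1-a_{j+1}\le3a_j(1-a_{j+1})\le0.3,$$
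so $a_{j+1}\ge\frac13$ as well. If $k<J$, the test gives $a_{k+1}\ge\frac13$, so this inequality holds for every $j$ with $k<j<J$. Symmetrically, $a_j\le3a_j(1-a_{j+1})$ for every $j<k$.

The blocks other than $k$ and $k+1$ therefore contain at most $3\Psi b$ wrong guesses. Those two blocks and the remainder contain at most $3b$ tickets. The total is at most $4b\le\epsilon T/16$. ∎

## Appendix D. Useful Lemmas

We use three standard results.

**Lemma 11 (Sauer).** *A class of VC dimension at most $d$ induces at most $(en/d)^d$ labelings of $n\ge d$ points.*

**Lemma 12 ([BEHW89]).** *There is an absolute constant $C$ such that, for $n\ge m_\epsilon:=C\frac d\epsilon\log\frac1\epsilon$, the following holds with probability at least $0.99$. Every $h\in\mathcal H$ that errs on at most $\epsilon n/4$ items has error at most $\epsilon$.*

**Lemma 13 (Fano's inequality for lists).** *Let $j$ be uniform on $[N]$, and let an observation have law $P_j$. Suppose a list of at most $\lambda<N$ indices is computed from the observation. Then, for every law $P_0$,*
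$$\Pr[j\text{ is in the list}]\le\frac{\frac1N\sum_{j}\mathrm{KL}(P_j\|P_0)+\ln2}{\ln(N/\lambda)}.$$
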